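# The Price of Learning an Embedding from Logs in Non-Stationary Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A practical recipe for non-stationary bandits is to train an embedding on logged data and then explore in the embedding space. We determine what this recipe can achieve. There are $K$ arms, and contexts are i.i.d. with a known law. The mean reward is a Lipschitz function, called the *head*, of an unknown $d$-dimensional embedding from a finite class $\Phi$. The head changes between known intervals of $\tau$ rounds. With the embedding known, the optimal regret per interval is $\tau^{(d+1)/(d+2)}$ up to logarithms.

First, let the heads be i.i.d., $\tau=\lceil K^\beta\rceil$ with $\beta\ge 2d+4$, and $\log|\Phi|\le\tau^3$. Suppose $K^\alpha$ intervals are logged without looking at rewards. Then the minimax regret in the next interval exceeds the known-embedding rate by the factor $K^{(1+o(1))d/(4\alpha(d+2))}$, as first $K$ and then $\alpha$ tend to infinity. No polynomial amount of such data recovers the known-embedding rate, whatever the logging design.

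Second, adaptive data collection does recover it. For any sequence of heads fixed in advance, an online algorithm attains the known-embedding rate up to logarithms once the number of intervals exceeds a polynomial in $K$, $\tau$ and $\log|\Phi|$, for fixed $d$. The algorithms are not computationally efficient.

## 1 Introduction

Contextual bandits with many arms rely on knowing which arms are similar. Loh et al. (2026) observe that similarity often persists while rewards drift, and they call such arms *coupled*. Their algorithm $C_3$ trains an embedding of context–arm pairs on historical time intervals, then runs a kernel Thompson sampler in that embedding.

Their regret analysis begins after training. It assumes that the reward is stationary and Lipschitz in the trained embedding, and it states a rate that is free of the number of arms. This leaves open whether such an embedding can be learned. They argue that logs from earlier, possibly suboptimal, campaigns are suitable.

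To see the difficulty, consider two products whose demands nearly agree in almost every week, although one of them occasionally spikes. On average they look coupled. A bandit, however, competes with the best of $K$ arms, so an event of probability $1/K$ per arm matters in a typical round. A log that is spread thinly over the arms reveals only low-order moments of the rewards. Small, harmless fluctuations can imitate the low-order moments of rare spikes.

**Main Contributions** We work in the interval model of Section 3, with a finite class that contains the true embedding and i.i.d. contexts of known law.

1. For i.i.d. heads and polynomially related parameters, we find the price of learning the embedding from reward-blind logs, including the leading constant of its exponent (Theorems 1 and 2). The lower bound covers every such logging design and every learner, including one that retrains online.
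2. We give an online algorithm for arbitrary oblivious heads whose leading regret term is the known-embedding rate (Theorem 3). That term depends on $K$ only logarithmically and does not depend on $\Phi$.

Together, these results separate logged from adaptively collected history by a super-polynomial margin.

## 2 Related Works

### 2.1 Lipschitz Contextual Bandits

With a known metric, the rate $\tau^{(d+1)/(d+2)}$ is optimal up to logarithms (Kleinberg, 2004; Rigollet and Zeevi, 2010; Slivkins, 2014). Suk and Kpotufe (2023) and Nguyen et al. (2025) treat non-stationary rewards with a known metric. Wanigasekara and Yu (2019) learn similarities among a fixed set of arms in a stationary problem.

Two general methods apply to an unknown embedding over $S$ intervals. Exp4 (Auer et al., 2002), run on all embeddings and discretized heads, gives regret
$$\tilde O\big(SK^{1/(d+2)}\tau^{(d+1)/(d+2)}+\sqrt{KS\tau\log|\Phi|}\big).$$
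It pays a power of $K$ in every interval. Corralling one learner per embedding (Agarwal et al., 2017) pays a power of $|\Phi|$.

### 2.2 Representation Learning in Bandits

Most work on shared representations assumes linear heads. Hu et al. (2021) and Duong et al. (2024) study linear representations. Lu et al. (2022) allow general ones, with bounds that scale with the eluder dimension of the composed class. Tirinzoni et al. (2022) show that selecting a representation can force a polynomial dependence on the number of arms. Azizi et al. (2022) study tasks that share a few optimal arms. We know of no earlier result for Lipschitz heads that attains the known-embedding rate with polylogarithmic dependence on $|\Phi|$, or that separates logged from adaptive history.

### 2.3 Borrowed Techniques

Our lower bound uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Our offline test is a variant of the Scheffé tournament (Devroye and Lugosi, 2001). Lemma 1 uses the layered elimination of Auer (2002).

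The online algorithm uses Kolmogorov's chaining argument. It explores in randomly chosen intervals and updates by exponential weights, as in Azizi et al. (2022) and Duong et al. (2024). Combining many thinly sampled tasks with a few heavily sampled ones also appears in Kong et al. (2020).

## 3 Problem Formulation

### 3.1 Contextual Bandit

In each round the learner sees a context $c$, drawn independently from a known law $P$. It chooses an arm $a\in[K]$, where $K\ge2$, and receives a Bernoulli reward. The context may contain the features of the $K$ currently valid arms. We call $i=(c,a)$ an *item*.

### 3.2 Coupled Arms

The learner knows a finite class $\Phi$ of maps from items to $[0,1]^d$. Time is divided into known intervals of $\tau$ rounds. In interval $s$ the mean reward is
$$\mu_s(i)=f_s(\phi^*(i)).$$
The unknown embedding $\phi^*\in\Phi$ never changes. The head $f_s:[0,1]^d\to[0,1]$ is 1-Lipschitz in the $\ell_\infty$ norm.

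The *mass* of a set $B$ of items is $m(B)=\sum_aP((c,a)\in B)$, so the total mass is $K$. We write $\bar\mu_s(B)$ for the $m$-average of $\mu_s$ over $B$. A *$\psi$-cell of side $h$* is the preimage under $\psi$ of a cube in the regular partition of $[0,1]^d$ with side $h$.

### 3.3 Objective

The regret of an interval is the expectation of $\sum_t\big(\max_a\mu_s(c_t,a)-\mu_s(c_t,a_t)\big)$. Our benchmark is the known-embedding rate
$$R_0=\tau^{(d+1)/(d+2)}.$$

In the **offline protocol**, the heads are i.i.d. from a law $Q$. The learner receives $S$ intervals of history for free, and is judged by its regret in one new interval. The history is *reward-blind* if its arms are chosen from the contexts, $P$, $\Phi$ and private randomness alone. The rule may differ between intervals.

In the **online protocol**, $f_1,\dots,f_S$ are arbitrary and fixed in advance. The learner is judged by its total regret over all $S$ intervals.

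## 4 Methodology

### 4.1 Playing on a Partition

A learned embedding will place a few items wrongly. We therefore need a bandit algorithm that tolerates rare, large errors without paying a power of $K$.

**Lemma 1.** *Fix a partition of the items into $N$ groups and an accuracy $\varepsilon\ge1/\tau$. There is an algorithm for one interval with the following property. For any $\theta\in[0,1]^N$, let $e_t(u)$ be the largest value of $(|\mu(c_t,a)-\theta_u|-\varepsilon)_+$ over the arms of round $t$ in group $u$, or zero if there is none. Then, for an absolute constant $C$, the regret is at most*
$$C\log^2(2N\tau)\Big(\frac N\varepsilon+\tau\varepsilon+\mathbb E\sum_{t,u}e_t(u)\Big).$$

The algorithm and proof are in Appendix A.1.

### 4.2 Learning the Embedding from Logs

Throughout Sections 4.2 and 4.3, fix $d$, $\alpha>0$ and $\beta\ge2d+4$, and let $\tau=\lceil K^\beta\rceil$. Constants, and the meaning of "large $K$", depend only on $(d,\alpha,\beta)$.

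Suppose two embeddings place an item in cells with different mean rewards. Algorithm 1 asks which cell the item follows. It weights the answer by a product of noisy signs, which suppresses small disagreements.

**Algorithm 1 (duels on a uniform log).** Given $A\ge2$, put $h=1/\lceil(\tau A^2)^{1/(d+2)}\rceil$ and $\varepsilon=Ah$. Log arms uniformly at random.

1. Consider every $\psi,\phi\in\Phi$, every $\psi$-cell $u$ and every $\phi$-cell $v$ of side $h$. Put $m=\min\{m(u),m(v)\}$. The pair $(u,v)$ is *tested* if $m\ge\varepsilon h^d$ and $m(u\cap v)\ge\varepsilon h^{2d}$.
2. For a tested pair, put $k=\min\{K,\max\{1,mh^{-d}\}\}$. Let $r$ be the smallest positive odd integer with $A^r\ge k$. Let $n$ be the largest odd integer not exceeding $\min\{\varepsilon^{-2},\tau m/(20rK)\}$.
3. An interval is *usable* if its first third has at least $rn+1$ plays in $u$, its second third has at least $rn+1$ plays in $v$, and its last round is a play in $u\cap v$. Let $p_0$ be the probability of this event, which is computable from $P$.
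4. In a usable interval, pair the first $rn$ of these rewards from $u$ with the first $rn$ from $v$. A pair votes $+1$ if the reward from $v$ is larger, $-1$ if it is smaller, and by a fair coin on a tie. Split the votes into $r$ batches of size $n$, with majorities $G_1,\dots,G_r$. Let $y_u,y_v$ be the next rewards from $u$ and $v$, and $y_{uv}$ the last reward. Put
$$X=\Big(y_{uv}-\frac{y_u+y_v}2\Big)G_1\cdots G_r .$$
In an unusable interval put $X=0$.
5. Reject $\psi$ if, for some $\phi$ and some tested pair, the average of $X$ over the history exceeds $p_0b+\delta$, where
$$b=h(2h\sqrt n)^r,\qquad \delta=\sqrt{2\log(2\tau|\Phi|^2h^{-2d})/S}.$$
6. Run Lemma 1 with accuracy $2\varepsilon$ on the cells of any unrejected $\psi$. If there is none, play arbitrarily.

**Theorem 1.** *In the offline protocol, let $\alpha\ge7\beta$ and $S\ge K^\alpha\log(2|\Phi|)$. For large $K$ and all $P,\Phi,\phi^*,Q$, Algorithm 1 with $A=K^{1/(4\alpha-24\beta)}$ has regret at most*
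$$C\log^3(K)\,K^{\frac d{d+2}\cdot\frac1{4\alpha-24\beta}}\,R_0 .$$

The proof is in Appendix A.2.

### 4.3 What Logs Cannot Reveal

**Theorem 2.** *In the offline protocol, let $S\le K^\alpha$. For large $K$ there are $P$, $Q$ and $\Phi$, with $\log|\Phi|\le\tau^3$, such that the following holds. For every reward-blind logging design and every learner, even one that knows $Q$, some $\phi^*\in\Phi$ forces regret at least*
$$c\,K^{\frac d{d+2}\cdot\frac1{4\alpha+2d+2}}\,R_0 .$$

The proof is in Appendix A.3.

Let $R^*$ be the minimax regret with $\lfloor K^\alpha\rfloor$ reward-blind intervals, in the worst case over $P$ and classes with $\log|\Phi|\le\tau^3$. Applying Theorem 1 with $\alpha-4\beta$ in place of $\alpha$ gives the following.

**Corollary 1.** *For $\alpha\ge11\beta$, every limit point of $\log(R^*/R_0)/\log K$ as $K\to\infty$ lies in*
$$\Big[\frac d{d+2}\cdot\frac1{4\alpha+2d+2},\ \ \frac d{d+2}\cdot\frac1{4\alpha-40\beta}\Big].$$

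The constant 4 has a simple informal explanation. Consider a family of cells that supplies $k$ arms per round. A uniform log sees each cell at signal-to-noise ratio $k/K$, so an $r$-th moment takes about $(K/k)^r$ intervals to learn. That moment rules out harmful spikes only if the cells are refined by the factor $k^{1/r}$. The worst case is $k=\sqrt K$.

### 4.4 Learning the Embedding Online

An adaptive learner can avoid high moments. It first uses moments of the fixed order $4d$ to find a *teacher* embedding, whose fine cells are nearly homogeneous. It can then spend a whole interval on two of these cells and see a spike directly. Such comparisons train a *student* embedding, which merges the fine cells into few groups.

In this section constants depend only on $d$. Put
$$q=4d,\quad \lambda=C_0\log(K\tau),\quad L=\log(2S|\Phi|),\quad p=\min\{\tfrac13,L^{3/4}S^{-1/4}\},$$
where $C_0$ is large. Let $\varepsilon$ be the smallest power of two that is at least $\tau^{-1/(d+2)}$. Let $\eta=2^{-J}$ be the largest power of two that is at most $(\varepsilon/K)^2$. A cell has *level* $j$ if its side is $2^{-j}$. Let $H$ be the number of dyadic cubes of levels $0,\dots,J$.

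**Pieces.** Put $\zeta=1/(2K\tau^2)$ and $m_0=\zeta\eta^{2d}$. A *piece* of $(\psi,\phi)$ is an intersection $B$ of a level-$J$ $\psi$-cell and a level-$J$ $\phi$-cell with $m(B)\ge m_0$. Let $x_B$ be the centre of the cube that defines its $\psi$-cell.

**Homes.** Given a teacher $\psi$, let $\pi(U)$ be the probability that a round offers an arm in the $\psi$-cell $U$. Call $U$ *heavy* if $\pi(U)\ge\lambda/(\tau\varepsilon^2)$. The *home* of an item is the smallest heavy cell of level at most $J$ that contains it. Let $w(U)$ be the probability that a round offers an arm with home $U$.

**Groups.** A student $\chi\in\Phi$ assigns each heavy $U$ to the $\chi$-cell $V$ of side $\varepsilon$ that maximizes $m(U\cap V)$. Each item joins the group of its home. Let $w(V)$ be the sum of $w(U)$ over group $V$. Put $\kappa_\chi(U,U')=w(U)w(U')/w(V)$ if both cells are in a group $V$ with $w(V)>0$, and $\kappa_\chi(U,U')=0$ otherwise.

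**Algorithm 2 (survey and focus).** Order $\Phi$ uniformly at random. The teacher is the first embedding that has not been discarded; if none remains, keep the last teacher. In each interval $s$, independently choose one of three modes.

1. *Survey, with probability $p$.* Play uniformly. Let $(i_t,y_t)$ be the items played and their rewards. For all pieces $B,B'$ of every pair $(\psi,\phi)$, put
$$Z_s=\frac1p\prod_{t=1}^qKy_t\Big(\frac{\mathbf 1\{i_t\in B\}}{m(B)}-\frac{\mathbf 1\{i_t\in B'\}}{m(B')}\Big).$$
In the other modes $Z_s=0$.
2. *Focus, with probability $p$.* Draw $(U,U')$ uniformly from the $H^2$ ordered pairs of teacher cells. If both are heavy, proceed as follows. In the first half of the interval, play the first available arm in $U$ whenever there is one. Do the same for $U'$ in the second half. Let $\hat y,\hat y'$ be the two average rewards, taken as zero if there is no play. Give each student the loss
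$$\hat\ell_s(\chi)=\frac{H^2}p\,\kappa_\chi(U,U')\,(|\hat y-\hat y'|-7\varepsilon)_+ .$$
In all other cases the losses are zero.
3. *Deploy, otherwise.* Draw a student $\chi_s$ by exponential weights on the past losses. Run Lemma 1 on its groups with accuracy $11\varepsilon$.

After each interval, discard $\psi$ if some $\phi,B,B'$ and some window $I$ of consecutive completed intervals satisfy
$$\sum_{s\in I}Z_s>|I|\,(\|x_B-x_{B'}\|_\infty+\eta)^q+W,$$
where $W=p^{-1}(K/m_0)^q\sqrt{2S\log(2K\tau S^3|\Phi|^2\eta^{-4d})}$.

**Theorem 3.** *In the online protocol, for all $K\ge2$, $\tau$, $S$, $P$, $\Phi$, $\phi^*$ and all heads, the total regret of Algorithm 2 is at most*
$$C\log^4(K\tau)\,S R_0+(K\tau)^{C}\big(S\log(2S|\Phi|)\big)^{3/4},$$
*where $C$ depends only on $d$.*

The proof is in Appendix A.4. The first term is unavoidable up to logarithms, even with $\phi^*$ known, because the heads can be independent hard instances.

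**Corollary 2.** *In the offline protocol with adaptively collected history, $S\ge(K\tau)^{4C}\log^3(2S|\Phi|)$ intervals suffice for regret $O(\log^4(K\tau)R_0)$.*

To see this, draw $s$ uniformly from $[S]$. Run Algorithm 2 on $s-1$ intervals of history, and use the new interval as its $s$-th. The regret is the average per-interval regret in Theorem 3.

Table 1 summarizes the results.

**Table 1.** Regret per interval divided by $R_0$, in the regime of Corollary 1, ignoring logarithms.

| Method | Heads | Intervals | Ratio |
|---|---|---|---|
| Exp4 | arbitrary | polynomially many | at most $K^{1/(d+2)}$ |
| Best use of reward-blind logs | i.i.d. | $K^\alpha$ | $K^{(1+o(1))d/(4\alpha(d+2))}$ |
| Algorithm 2 | arbitrary | polynomially many | $1$ |

## 5 Discussions

**Use of Historical Data** Theorem 2 holds even for uniform logs, which cover every arm equally. What these logs lack is many observations of the same cell under the same head. Algorithm 2 supplies them, after it has learned which items belong together. This suggests including a few focused campaigns in the data used to train an embedding.

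**Scope of the Lower Bound** Theorem 2 is a worst-case statement and does not contradict the experiments of Loh et al. (2026). It does not cover logs produced by a policy that reacts to rewards. Its exponent is small when $\alpha$ is large, but it is never zero.

**Limitations** Both algorithms enumerate $\Phi$ and use the law of the contexts. The intervals are known and have equal length, and the head is constant within each. The polynomial in Theorem 3 has a large degree that we have not optimized. We report no experiments.

## 6 Conclusion and Future Works

With Lipschitz heads, persistent coupling can be learned well enough to remove the polynomial dependence on the number of arms from the leading regret term. A polynomial amount of adaptive history suffices, and no polynomial amount of reward-blind history does. Open questions include the optimal polynomial in Theorem 3, drift within intervals, and oracle-efficient algorithms.

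## Broader Impact Statement

This work is theoretical. A focus interval deliberately serves arms that may be poor, which should be weighed before such intervals are used with people.

## A Appendix

Besides the Chernoff, Hoeffding and Pinsker inequalities, we use two standard results.

- *Freedman (1975).* Let a martingale start at zero, with increments at most $b$ in absolute value and total conditional variance at most $v$. It ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$.
- *Cesa-Bianchi and Lugosi (2006, Theorem 2.2).* For any $S$ loss vectors in $[0,G]^{\Phi}$, suitably tuned exponential weights has regret at most $G\sqrt{(S/2)\log|\Phi|}$.

### A.1 Proof of Lemma 1

The bound is trivial if $\varepsilon>1/2$. Otherwise use one layer for each $j\ge1$ with $\varepsilon_j=2^{-j}\ge\varepsilon$. Put $\lambda=C\log(2N\tau)$ and $n_j=\lambda\varepsilon_j^{-2}$. Each layer keeps counters $W_u,Y_u$ for each group, initially zero. To play a group means to play its first available arm.

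**The algorithm.** In each round, let $\mathcal A_1$ be the set of available groups. At layer $j$, put
$$\rho_u=\min\{1,n_j/W_u\},\qquad \omega=\min\Big\{1,\ 1\Big/\sum_{u\in\mathcal A_j}\rho_u\Big\}.$$
Select $u\in\mathcal A_j$ with probability $\omega\rho_u$, and select nothing with the remaining probability.

- If $u$ is selected, play it, add its reward divided by $\rho_u$ to $Y_u$, and end the round.
- If nothing is selected, the round *passes* the layer. Let $\mathcal A_{j+1}$ consist of the groups in $\mathcal A_j$ whose estimate $Y_u/W_u$ is within $8\varepsilon_j$ of the largest.

In both cases, then add $\omega$ to $W_u$ for all $u\in\mathcal A_j$. If the round passes every layer, play any remaining group. Passing implies $\omega=1$ and $W_u>n_j$ for all $u\in\mathcal A_j$.

**Estimates.** Fix $j$ and $u$. Subtract from $Y_u$ the $\omega$-weighted sum of the means of the first arms of $u$, over the rounds that update $W_u$. The result is a martingale.

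For $w=2^in_j$ with $i\ge0$, stop it once $W_u>2w$. Its increments are at most $2w/n_j$, and its total conditional variance is at most $\sum\omega/\rho_u\le6w^2/n_j$. By Freedman's inequality, it exceeds $\varepsilon_jw$ in absolute value with probability at most $2e^{-\lambda/14}$.

Let $\bar e_j(u)$ be the $\omega$-weighted average of $e_t(u)$ over the earlier updates. A union bound gives the following with probability at least $1-1/\tau$. Whenever a round $t$ passes layer $j$, every arm $a$ in a group $u\in\mathcal A_j$ satisfies
$$|Y_u/W_u-\mu(c_t,a)|\le3\varepsilon_j+\bar e_j(u)+e_t(u).$$

**Regret of a round.** Call a passed layer *sound* if $\bar e_j(u)+e_t(u)\le\varepsilon_j$ for all $u\in\mathcal A_j$. Suppose layers $1,\dots,j-1$ are sound. By induction, $\mathcal A_j$ contains the group of the best arm, and all arms in its groups have gap at most $32\varepsilon_j$. There are three cases.

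- All layers are passed and sound. The round costs at most $32\varepsilon$.
- The round ends at layer $j$, and the earlier layers are sound. It costs at most $32\varepsilon_j$.
- The first unsound layer is $j$. The round costs at most $32\varepsilon_j\le32\sum_{u\in\mathcal A_j}(\bar e_j(u)+e_t(u))$.

The first case contributes at most $32\tau\varepsilon$.

For each $j$ and $u$ we have $\sum\omega\rho_u\le2\int_0^\tau\min\{1,n_j/x\}\,dx\le2n_j(1+\log\tau)$. So the second case contributes $O(N\lambda\log(2\tau)/\varepsilon)$ in expectation.

Over the rounds that pass layer $j$ with $u\in\mathcal A_j$, the values of $W_u$ exceed 1 and increase by at least 1 each time. Their reciprocals sum to at most $1+\log\tau$. Exchanging sums gives $\sum\bar e_j(u)\le(1+\log\tau)\sum_te_t(u)$ over these rounds. There are at most $\log_2\tau$ layers, which bounds the third case. ∎

### A.2 Proof of Theorem 1

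Write $A=K^a$, so that $1/(4a)=\alpha-6\beta$ and $a\le1/(4\beta)$. Then
$$\tau\varepsilon^2h^d\asymp1,\qquad \varepsilon\asymp(A^d/\tau)^{1/(d+2)},\qquad K\varepsilon\to0 .$$
Also $r\le1/a+2$ is bounded.

For a tested pair, $\tau m/K\ge c/(K\varepsilon)\to\infty$, so $n\ge1$. Each third of an interval has at least $\tau m/(4K)$ expected plays in its cell, while $rn+1\le\tau m/(10K)$. Hence
$$p_0\ge\varepsilon h^{2d}/(4K).$$

**Majorities.** Let $\gamma(\Delta)$ be the mean of the majority of $n$ independent signs with mean $\Delta$. This function is odd, and
$$\gamma'(\Delta)=c_n(1-\Delta^2)^{(n-1)/2},\qquad c_n=n\binom{n-1}{(n-1)/2}2^{-(n-1)}\in[\sqrt n/2,\sqrt n].$$
Put $x=n\varepsilon^2\le1$. It follows that $|\gamma(\Delta)|\le\sqrt n|\Delta|$ for all $\Delta$, and that $|\gamma(\Delta)|\ge\sqrt x/4$ when $|\Delta|\ge\varepsilon$.

**The mean of $X$.** Condition on the head and on usability. The rewards used in $X$ are then independent, with means $\bar\mu(u)$, $\bar\mu(v)$ and $\bar\mu(u\cap v)$. With $\Delta=\bar\mu(v)-\bar\mu(u)$,
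$$\mathbb EX=p_0\,\mathbb E_{f\sim Q}\Big[\Big(\bar\mu(u\cap v)-\frac{\bar\mu(u)+\bar\mu(v)}2\Big)\gamma(\Delta)^r\Big].$$
Since $r$ is odd, $\gamma(\Delta)^r$ has the sign of $\Delta$.

If $\psi=\phi^*$, then $|\bar\mu(u\cap v)-\bar\mu(u)|\le h$. The integrand is at most $(h-|\Delta|/2)|\gamma(\Delta)|^r\le b$.

If $\phi=\phi^*$, then $|\bar\mu(u\cap v)-\bar\mu(v)|\le h$. Since $\varepsilon\ge2h$, the integrand is at least
$$(|\Delta|/2-h)|\gamma(\Delta)|^r\ge\tfrac12(\sqrt x/4)^r(|\Delta|-\varepsilon)_+-b .$$

Since $|X|\le1$, all the averages are within $\delta$ of their means with probability at least $1-1/\tau$. The complementary event adds at most 1 to the regret. On the good event, $\phi^*$ is not rejected. Moreover, for the selected $\psi$, each tested pair with $\phi=\phi^*$ satisfies
$$\mathbb E_f(|\Delta|-\varepsilon)_+\le4(4/\sqrt x)^r(b+\delta/p_0)\le\frac{C\varepsilon}k+\frac{C\delta}{p_0x^{r/2}}.\tag{1}$$
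The last step uses $b/x^{r/2}=h(2/A)^r$ and $A^r\ge k$.

**The statistical term.** Suppose $m\ge h^d$, and write $k=K^y$. Then $x\ge ck/K$ and $r\le y/a+2$, so
$$x^{-r}\le CK^{(1-y)(y/a+2)}\le CK^{2+1/(4a)}.$$
If $m<h^d$, then $r=1$ and $x\ge c\varepsilon/K$. In both cases $x^{-r}\le C\tau K^{1/(4a)}$.

Next, $p_0^{-1}\le CK\tau^2\varepsilon^3$ and $\delta^2\le CK^{-\alpha}\log K$. Therefore
$$\Big(\frac{\delta}{p_0x^{r/2}}\cdot\frac K\varepsilon\Big)^2\le C(K\varepsilon)^4\,\tau^5K^{1/(4a)-\alpha}\log K\longrightarrow0 .$$
As $k\le K$, the right side of (1) is at most $C\varepsilon/k$.

**Summing over cells.** Untested pairs have total mass at most $h^{-2d}\cdot\varepsilon h^{2d}+2h^{-d}\cdot\varepsilon h^d=3\varepsilon$.

Consider the tested pairs with $2^i\le k<2^{i+1}$ and $k<K$. In each, one of the two cells has mass below $2^{i+1}h^d$. Their intersections therefore have total mass at most $2^{i+2}$. The pairs with $k=K$ have total mass at most $K$. Hence $\sum m(u\cap v)/k\le C\log K$.

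An item $i\in u\cap v$ satisfies $|\mu(i)-\bar\mu(u)|\le|\Delta|+h$. Take $\theta_u=\bar\mu(u)$ in Lemma 1, with accuracy $2\varepsilon$. Then $\mathbb E\sum_ue_t(u)\le C\varepsilon\log K$ in every round. The regret is at most
$$C\log^2K\,(h^{-d}/\varepsilon+\tau\varepsilon\log K)\le C\log^3(K)\,A^{d/(d+2)}R_0 .\qquad∎$$

### A.3 Proof of Theorem 2

Put
$$q=\lfloor2\alpha\rfloor+1,\quad K_0=\lceil\sqrt K\rceil,\quad A=K_0^{1/(d+q)},\quad \varepsilon=c_1(A^d/\tau)^{1/(d+2)},\quad h=\varepsilon/A,$$
and
$$N=\lfloor c_2\varepsilon^{-d}A^{-q}\rfloor,\qquad c_2=\frac{8^{-d}}{4(q+1)q^q}.$$
Because $\beta\ge2d+4$, both $N$ and $\tau/(NK)$ grow at least as a positive power of $K$. We have $NK_0\asymp\varepsilon^{-d}A^d$. Choose $c_1$ so small that, for large $K$,
$$\tau\varepsilon^2\le NK_0/400.\tag{2}$$

**Two laws with equal moments.** Let $x_0,\dots,x_q$ be equally spaced in $[-h,h]$, including both endpoints. Lagrange interpolation gives coefficients with $g(\varepsilon)=\sum_j\lambda_jg(x_j)$ for every polynomial $g$ of degree at most $q$. They satisfy $\sum_j\lambda_j=1$ and $|\lambda_j|\le(qA)^q$. Put $\Lambda=\sum_j\lambda_j^+$ and
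$$\nu_0=\tfrac12\delta_0+\frac1{2\Lambda}\sum_j\lambda_j^+\delta_{x_j},\qquad \nu_1=\tfrac12\delta_0+\frac1{2\Lambda}\Big(\delta_\varepsilon+\sum_j\lambda_j^-\delta_{x_j}\Big).$$
These are probability measures whose first $q$ moments agree.

Let $P_i$ be the law of $n$ Bernoulli rewards with common mean $\frac12+\xi$, where $\xi\sim\nu_i$. Code the rewards as signs $s_1,\dots,s_n$. The density of $P_i$ relative to fair coins is $\mathbb E_{\xi\sim\nu_i}\prod_l(1+2\xi s_l)$, which is at least $\frac12$. Expand the product and use the orthogonality of monomials in the signs. For $n\varepsilon^2\le1$ this gives
$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le2\sum_{j>q}\binom nj4^j(2\varepsilon^j)^2\le C(n\varepsilon^2)^{q+1}.\tag{3}$$

**Heads.** Take a *dense* grid of spacing $2h$ in $[0,\frac14]^d$ and a *sparse* grid of spacing $2\varepsilon$ in $[\frac34,1]^d$. They have at least $(8h)^{-d}$ and $(8\varepsilon)^{-d}$ points.

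Under $Q$, the head equals $\frac12+\xi$ at each grid point. The values $\xi$ are independent, with law $\nu_0$ on the dense grid and $\nu_1$ on the sparse grid. The head equals $\frac12$ at the centre of the cube. These values are 1-Lipschitz for large $K$, so they extend to a 1-Lipschitz function into $[0,1]$.

**Contexts and embeddings.** A context is a uniform pair $(z,g)$ of a *type* $z\in[N]$ and a *tag* $g\in[\tau^2]$. Each type has $K_0$ *slots* $(z,b)$, where $0\le b<K_0$.

An embedding is specified by a shift $\sigma_g\in\mathbb Z_K$ for each tag, and by a set of at most $(8\varepsilon)^{-d}$ *special* slots. In context $(z,g)$, arm $a$ occupies slot $(z,b)$ if $b=(a-\sigma_g)\bmod K$ is less than $K_0$. All other arms map to the centre. Special slots map injectively to the sparse grid, and the remaining slots map injectively to the dense grid. This is possible because $NK_0\le(8h)^{-d}$. For large $K$,
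$$\log|\Phi|\le\tau^2\log K+NK_0\le\tau^3 .$$

Draw the shifts independently and uniformly. Make each slot special independently with probability $2\Lambda/K_0$, which is $O(A^{-d})$. The expected number of special slots is $2\Lambda N\le\frac12(8\varepsilon)^{-d}$. So the limit on their number is exceeded with probability $o(1)$.

We analyse this prior without the limit, drawing each slot's value from $\nu_0$ or $\nu_1$ according to its label. Regret never exceeds $2\varepsilon\tau$, so restoring the limit changes the Bayes regret by $o(\varepsilon\tau)$.

**No design can concentrate on a slot.** With probability $1-o(1)$, two statements hold in every logged interval.

- Each type occurs at most $2\tau/N$ times, by Chernoff's bound.
- Each tag occurs fewer than $r_0=\lceil\alpha\rceil+3$ times. The failure probability is at most $S\tau^{2-r_0}$.

Condition on such contexts and on the logged arms. Since the design is reward-blind, these are independent of the shifts. The number of plays of a given slot in a given interval is then a sum of independent terms, one per tag. Each term is at most $r_0$, and the total mean is at most $2\tau/(NK)$.

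By Chernoff's bound and a union bound, with probability $1-o(1)$ every slot is played at most $n_0=4\tau/(NK)$ times in every logged interval. This event is independent of the labels and the heads. By (2), $n_0\varepsilon^2\le CK^{-1/2}$.

**The logs are uninformative.** Fix a type $z$. Reveal the shifts, and all labels and values of the slots of other types. This can only help the learner.

Compare the remaining logged rewards with *null* rewards, for which every slot of type $z$ uses $\nu_0$. Condition on the design, the shifts and the labels. On the event above, (3) and independence across slots and intervals bound the divergence by
$$SK_0\cdot CK^{-(q+1)/2}\le CK^{\alpha-q/2}\longrightarrow0 .$$
We may therefore replace the logs by null logs. This changes the expected regret on rounds of type $z$ by $o(\varepsilon\tau/N)$.

**The new interval.** With null logs, the new values of the slots of type $z$ are i.i.d. and independent of everything the learner knows. Each equals $\varepsilon$ with probability $1/K_0$, and otherwise lies in $[-h,h]$.

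Generate them as follows. Draw and reveal a baseline in $[-h,h]$ for each slot, from the law of a value conditioned not to be $\varepsilon$. Then raise each slot to $\varepsilon$ independently with probability $1/K_0$. With probability at least $1/e$, exactly one slot is raised, and it is uniformly distributed.

Condition on the contexts. With probability $1-o(1)$, the number $n$ of rounds of type $z$ lies in $[\tau/(2N),2\tau/N]$. Let $n_b$ count the plays of slot $b$. Let $\mathbb P_b$ be the law of the interaction when only $b$ is raised, and $\mathbb P_\emptyset$ its law when none is. Then $\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_b)\le22\varepsilon^2\mathbb E_\emptyset n_b$. Pinsker's inequality, Jensen's inequality and (2) give
$$\frac1{K_0}\sum_b\mathbb E_bn_b\le\frac n{K_0}+n\sqrt{\frac{11\varepsilon^2n}{K_0}}\le\frac n2 .$$

Every play of type $z$ outside the raised slot costs at least $\varepsilon-h\ge\varepsilon/2$. So type $z$ contributes at least $(1/(8e)-o(1))\,\varepsilon\tau/N$. Summing over types, the Bayes regret is at least $c\varepsilon\tau=c'A^{d/(d+2)}R_0$. Finally, $A\ge K^{1/(4\alpha+2d+2)}$. ∎

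### A.4 Proof of Theorem 3

If $\tau\varepsilon^2<\lambda$, then $\tau\le\lambda R_0$. If $p=1/3$, then $S\le3(SL)^{3/4}$. In both cases any policy satisfies the bound. We may therefore assume that the level-0 cell is heavy, that $\tau\ge q$, and that $p=L^{3/4}S^{-1/4}$.

**Step 1: the teacher changes rarely.** For fixed $\psi,\phi,B,B'$, the variables $Z_s$ are independent. They satisfy
$$|Z_s|\le p^{-1}(K/m_0)^q,\qquad \mathbb EZ_s=(\bar\mu_s(B)-\bar\mu_s(B'))^q .$$
By Hoeffding's inequality, with probability at least $1-1/(K\tau S)$, all window sums are within $W$ of their means. Call this event $\mathcal E$. On $\mathcal E$, the Lipschitz property implies that $\phi^*$ is never discarded.

A *period* is a maximal run of intervals with the same teacher. Discard times depend only on the surveys, so they are independent of the random order of $\Phi$. An embedding becomes the teacher only if it outlasts all its predecessors in that order. For the $i$-th embedding this has probability at most $1/i$. The expected number of periods is therefore at most $1+\log|\Phi|$.

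Call a period $I$ *long* if $|I|\eta^q\ge2W+1$. Its teacher $\psi$ passed every test on $I$ with the last interval removed. Let $\|\cdot\|_q$ denote the $L^q$ norm for $s$ uniform in $I$. On $\mathcal E$, in a long period, all pieces of $(\psi,\phi^*)$ satisfy
$$\|\bar\mu_s(B)-\bar\mu_s(B')\|_q\le\|x_B-x_{B'}\|_\infty+2\eta.\tag{4}$$

**Step 2: homes are nearly homogeneous.** Call an item *good* if it lies in a piece of $(\psi,\phi^*)$. The other items have total mass at most $\eta^{-2d}m_0=\zeta$. A good item in piece $B$ has mean within $\eta$ of $\bar\mu_s(B)$.

Let $\mathrm{osc}_s(U)$ be the oscillation of $\mu_s$ over the good items in $U$. Put
$$o_s(U)=(\mathrm{osc}_s(U)-\varepsilon)_+,\qquad \Omega_s=\sum_Uw(U)\,o_s(U).$$
Since $\sum_Uw(U)\le K$, we always have $\Omega_s\le K$.

Consider a long period on $\mathcal E$. Choose a representative piece in every teacher cell that contains a piece. Let $U$ have level $j$. Join its representative to any piece $B\subseteq U$ through the representatives of the successively finer cells that contain $B$.

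There are at most $2^{(l+1-j)d}$ links from level $l$ to level $l+1$. By (4), each has norm at most $3\cdot2^{-l}$. There are at most $\eta^{-2d}$ final links, each of norm at most $2\eta$. The maximum of $M$ variables has $L^q$ norm at most $M^{1/q}$ times the largest of their norms. As $q=4d$,
$$\|\mathrm{osc}_s(U)\|_q\le C\sum_{l\ge j}2^{(l+1-j)/4}2^{-l}+C\sqrt\eta\le C(2^{-j}+\varepsilon/K).\tag{5}$$

An item whose home has level $j<J$ lies in a child of that home which is not heavy. Using $\tau\varepsilon^{d+2}\ge1$, we get
$$\sum_{U\text{ of level }j}w(U)\le2^{(j+1)d}\lambda\varepsilon^d .$$
Also $o_s\le\min\{\mathrm{osc}_s,\ \mathrm{osc}_s^q/\varepsilon^{q-1}\}$. By (5), the levels contribute to the average of $\Omega_s$ over the period as follows.

- The levels with $2^{-j}\le\varepsilon/K$ contribute at most $C\varepsilon$ together.
- A level with $\varepsilon/K<2^{-j}\le\varepsilon$ contributes at most $C\lambda\varepsilon(2^{-j}/\varepsilon)^{q-d}$. These terms form a geometric series.
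- Each of the $O(\lambda)$ levels with $2^{-j}>\varepsilon$ contributes at most $C\lambda\varepsilon(2^j\varepsilon)^{d-1}\le C\lambda\varepsilon$.

The average is thus at most $C\lambda^2\varepsilon$. Adding the short periods and the complement of $\mathcal E$ gives
$$\mathbb E\sum_s\Omega_s\le C\lambda^2\varepsilon S+K(1+\log|\Phi|)(2W+1)\eta^{-q}+1.\tag{6}$$

**Step 3: focus intervals evaluate all students.** For a heavy cell $U$, let $\bar y_s(U)$ be the mean reward of the first available arm in $U$, given that there is one. This arm fails to be good with probability at most $\zeta/\pi(U)\le\varepsilon$. So every good item $i\in U$ satisfies
$$|\bar y_s(U)-\mu_s(i)|\le o_s(U)+2\varepsilon.\tag{7}$$

Half an interval contains at least $\lambda/(3\varepsilon^2)$ plays of a heavy cell in expectation. For large $C_0$, both estimates in a focus interval are therefore within $\varepsilon$ of their means with probability at least $1-\varepsilon/K$.

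Let $\ell_s(\chi)$ be the mean of $\hat\ell_s(\chi)$ given the past, and put $D=|\bar y_s(U)-\bar y_s(U')|$. The matrix $\kappa_\chi$ is symmetric with row sums $w(U)$, so its entries sum to at most $K$. Hence
$$\sum_{U,U'}\kappa_\chi\,(D-9\varepsilon)_+-\varepsilon\ \le\ \ell_s(\chi)\ \le\ \sum_{U,U'}\kappa_\chi\,(D-5\varepsilon)_++\varepsilon.\tag{8}$$

Take $\chi=\phi^*$. If $U$ is assigned to $V$, then $m(U\cap V)\ge\varepsilon^d\pi(U)\ge\tau^{-2}>\zeta$. So $U\cap V$ contains a good item. By (7), $\bar y_s(U)$ is within $o_s(U)+\frac52\varepsilon$ of the value of $f_s$ at the centre of the cube of $V$. Thus $D\le5\varepsilon+o_s(U)+o_s(U')$ within a group, and (8) gives $\ell_s(\phi^*)\le2\Omega_s+\varepsilon$.

The estimated losses lie in $[0,H^2/p]$. The guarantee for exponential weights yields
$$\mathbb E\sum_s\ell_s(\chi_s)\le2\,\mathbb E\sum_s\Omega_s+S\varepsilon+\frac{H^2}p\sqrt{S\log|\Phi|}.\tag{9}$$
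Here $\chi_s$ is drawn in every interval, whether or not it is used.

**Step 4: deployment.** Fix a student $\chi$. Within each group $V$, the left sum in (8) is an average over $U'$ with weights $w(U')/w(V)$. Choose the best $U'$ and put $\theta_V=\bar y_s(U')$. Writing $V(U)$ for the group of $U$, we obtain
$$\sum_Uw(U)\big(|\bar y_s(U)-\theta_{V(U)}|-9\varepsilon\big)_+\le\ell_s(\chi)+\varepsilon .$$

By (7), a good item $i$ with home $U$ satisfies
$$\big(|\mu_s(i)-\theta_{V(U)}|-11\varepsilon\big)_+\le o_s(U)+\big(|\bar y_s(U)-\theta_{V(U)}|-9\varepsilon\big)_+ .$$
The right side depends on the item only through its home. In Lemma 1, we may therefore bound $\sum_Ve_t(V)$ by the sum of these right sides over the distinct homes present, plus the number of available items that are not good. This gives
$$\mathbb E\sum_Ve_t(V)\le\Omega_s+\ell_s(\chi)+\varepsilon+\zeta .$$
There are at most $\varepsilon^{-d}\le\tau\varepsilon^2$ groups. A deployed interval thus has regret at most $C\lambda^2\tau(\varepsilon+\Omega_s+\ell_s(\chi_s))$.

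**Conclusion.** Survey and focus intervals cost at most $2pS\tau$ in expectation. The quantities $H$, $1/\eta$ and $1/m_0$ are at most $(K\tau)^C$, and $W\le(K\tau)^C\sqrt{SL}/p$. By (6) and (9), the total regret is at most
$$C\lambda^4S\tau\varepsilon+(K\tau)^C\Big(\frac{L^{3/2}\sqrt S}p+pS\Big).$$
Since $\tau\varepsilon\le2R_0$ and $p=L^{3/4}S^{-1/4}$, this is the stated bound. ∎
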